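# Structured Dictionary Learning on Arbitrary Labeled Data: Rank-Aware Guarantees and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structured dictionary learning seeks a dictionary in which all samples of a class use the same few atoms. It is usually attacked by alternating minimization with a surrogate of the $\ell_{2,0}$-norm, without any global guarantee. We give such a guarantee for arbitrary data. Scale each class to unit spectral norm. Suppose that some dictionary with $m$ atoms approximates the classes with bounded coefficients, using supports that are on average at most a constant times the stable rank of a class. We find $O(m)$ atoms, and supports of the same order, that match its squared error up to any fixed fraction of the data energy. No incoherence or random model is assumed, and the supports may be arbitrarily large. For input size $n$, the running time is polynomial if the unknown dictionary has bounded spectral norm, and $n^{O(\log n)}$ in general. Under the randomized exponential time hypothesis, the latter exponent is optimal up to powers of $\log\log n$, even for noiseless data. The guarantee extends to all concave surrogates. With $O(m)$ atoms, the method also preserves the exact sparsity of whitened, nearly noiseless classes that span well-conditioned supports, and it approximates the $\ell_{2,1}$ objective within $1+\epsilon$ for a fixed normalized regularization weight.

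**Index Terms**—Structured sparsity, dictionary learning, non-convex surrogate, approximation algorithm, exponential time hypothesis

## 1 Introduction

Samples from one class tend to be built from the same features. Structured dictionary learning turns this observation into a model by requiring the samples of a class to share a support [1], [2], [3]. Zhang et al. [1] write it as

$$\min_{D,Z}\ \frac12\sum_i\|M_i-DZ_i\|_F^2+\lambda\sum_{i,j}\mathcal G(\|\mathbf z_i^j\|),\tag{1}$$

where $M_i$ holds the samples of class $i$, the $m$ columns of $D$ have norm at most one, $\mathbf z_i^j$ is the $j$-th row of $Z_i$, and $\mathcal G$ is a surrogate of the $\ell_0$-norm. They compute the proximal step of (1) to global optimality for a wide family of surrogates. For (1) itself they alternate between $D$ and $Z$, and they note that even the convergence of the inner solver is not guaranteed.

Most provable dictionary learning algorithms assume random coefficients [4], [5], [6], [7], [8]. The closest work to ours is that of Bhaskara and Tai [9], who treat arbitrary unlabeled data. Under a bound on the coefficients, they match the error of any $k$-sparse representation up to an additive term. However, they enlarge both the dictionary and the supports by factors polynomial in $k$.

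There are reasons to expect labels to help. When the dictionary is known, a class of higher rank is easier to decode [10]. When the dictionary is orthonormal and each class spans its support, the problem becomes joint diagonalization, for which He and Kressner [11] prove an error bound with a dimension-dependent factor. Neither result covers an unknown dictionary that may be coherent or overcomplete.

Two questions thus arise. (1) Does sharing a support remove the loss that grows with the sparsity? (2) If so, at what computational cost? We answer both for additive error and bounded coefficients. To describe the answers, let each class have unit spectral norm and stable rank $r$, and let it use $k$ atoms. Our contributions are as follows.

- First, we show that the relevant parameter is $k/r$ rather than $k$. If $k/r$, the coefficient bound and the accuracy are fixed, we obtain $O(m)$ atoms and supports of size $O(k)$, however large $k$ is (Theorem 1 and Corollary 1). The running time is polynomial when the benchmark dictionary has bounded spectral norm, and quasi-polynomial otherwise.
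- Second, for every dictionary and every fixed $t$, we obtain polynomial time with an enlargement factor $O(k^{1+1/t}/r)$. Here $k/r$ need not be bounded.
- Third, we extend the guarantee to all concave surrogates, with no coefficient bound if the surrogate is unbounded. We also identify two cases in which, up to a small additive error, only the number of atoms has to grow (Theorems 2 and 3).
- Fourth, under the randomized exponential time hypothesis, we prove that quasi-polynomial time is necessary for general dictionaries. This holds even when $k=r$, there is no noise, and polylogarithmic enlargement is allowed (Theorem 4).

Our outer loop follows the greedy scheme of [9], with the standard analysis of greedy selection [12], [13]. The new algorithmic step is the search for one atom. An atom may be almost orthogonal to every sample of a class that uses it, so single samples are poor candidates. We instead multiply a vector by a short random sequence of class covariances. This is related to Oja's method [14] and to the reweighting and net arguments of [6], [7], [15]. The lower bound combines birthday repetition [16], the use of zero knowledge for covering problems [17], and an encoding in many small tensor factors, in the spirit of [18].

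Section 2 formulates the problem. Section 3 develops the algorithm, and Section 4 gives three applications. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $x_+=\max(x,0)$. The classes $M_i$ are arbitrary real matrices with $d$ rows, scaled so that $\max_i\|M_i\|=1$. Atoms $\mathbf d_j$ always have norm at most one. Other symbols are listed in Table 1.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $E$ | Total energy $\sum_i\lVert M_i\rVert_F^2$ |
| $r$ | Largest class energy $\max_i\lVert M_i\rVert_F^2$, so $1\le r\le d$ |
| $n$ | Number of data entries plus $m$ |
| $\mathcal E(D,Z)$ | Error $\sum_i\lVert M_i-DZ_i\rVert_F^2$ |
| $\lVert Z\rVert_{2,0}$ | Total number of non-zero rows $\mathbf z_i^j$ |

We call a code $Z$ **$(\rho,\kappa)$-bounded** if there are weights $w_{ij}\in[0,1]$ such that

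$$\sum_{i,j}w_{ij}\le\rho E,\qquad\sum_{i,j}\frac{\|\mathbf z_i^j\|^2}{w_{ij}}\le\kappa E,\tag{2}$$

where $0/0=0$. This is a bound on a group version of the support norm of [19]. Taking indicator weights shows that (2) holds whenever

$$\|Z\|_{2,0}\le\rho E\quad\text{and}\quad\|Z\|_F^2\le\kappa E.$$

If every class has energy $r$ and uses $k$ atoms, we can take $\rho=k/r$. Unlabeled unit vectors correspond to $r=1$ and $\rho=k$. The parameter $\kappa$ is a coefficient bound of the kind used in [9].

The algorithm is given $m$ and numbers $K,\rho,\kappa\ge1$. It competes with any unknown benchmark $(D,Z)$ that satisfies:

- **A1** $D$ has $m$ atoms and $\|D\|^2\le K$;
- **A2** $Z$ is $(\rho,\kappa)$-bounded.

Every dictionary satisfies A1 with $K=m$. A union of $K$ orthonormal bases satisfies it with that $K$, however coherent the bases are.

We count real arithmetic operations, and treat eigendecompositions and univariate polynomial roots as polynomial-time primitives. The phrase **time $\mathsf T$** means

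$$\mathrm{poly}(n)\cdot(2r)^{C\log(2K)},$$

where $C$ depends only on the parameters declared fixed. This is polynomial for bounded $K$, and $n^{O(\log n)}$ for $K=m$.

## 3 A Rank-Aware Learning Framework

We first analyze a randomized iteration, then use it to find one atom, and finally build the dictionary. Throughout, $Q_i$ are positive semidefinite matrices, one per class, with

$$\|Q_i\|\le1,\qquad\operatorname{tr}Q_i\le r,\qquad S=\sum_iQ_i,\qquad\operatorname{tr}S\le E.\tag{3}$$

### 3.1 A Randomized Fixed Point Iteration

Fix a batch size $b\ge1$. Given a unit vector $\mathbf v$, draw $i_1,\dots,i_b$ independently with probabilities $\mathbf v^TQ_i\mathbf v/\mathbf v^TS\mathbf v$, and set

$$\mathbf y=\frac1b\sum_{a=1}^b\frac{Q_{i_a}\mathbf v}{\mathbf v^TQ_{i_a}\mathbf v},\qquad\mathbf v'=\frac{\mathbf y}{\|\mathbf y\|}.\tag{4}$$

This is well defined because $\mathbf v^T\mathbf y=1$. If $\mathbf v^TS\mathbf v=0$, we put $\mathbf v'=\mathbf v$.

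In expectation, $\mathbf y$ is a power step for $S$. The next lemma shows that (4) also has a controlled chance of behaving like the power method for a hidden subfamily of the classes.

**Lemma 1.** *Let $w_i\in[0,1]$ and $\Delta=\sum_iw_i>0$, and suppose that $S\preceq L\Delta I$. Let $\bar Q=\Delta^{-1}\sum_iw_iQ_i$ have top eigenvalue $\mu>0$ with unit eigenvector $\mathbf u$, and put $\mu_b=\mu^2/(\mu+1/b)$. For $\omega\in(0,1]$, call a unit vector $\mathbf v$ good if $\mathbf v^T\bar Q\mathbf v\ge\omega\mu_b$. Then the probability $\pi_t(\mathbf v)$ that a run of $t$ steps from $\mathbf v$ visits a good vector satisfies*

$$\pi_t(\mathbf v)\ge(\mu_b/L)^{bt}\,\big(|\mathbf u^T\mathbf v|-\omega^{t/2}\big)_+^{2b}.$$

*Proof.* We use induction on $t$. The right side vanishes if $t=0$ or $\mathbf u^T\mathbf v=0$. It is at most one, since $\mu_b\le\mu\le L$. We may therefore assume that $t\ge1$ and $0<q<\omega\mu_b$, where $q=\mathbf v^T\bar Q\mathbf v$.

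Consider the probability vector $p_i=w_i\mathbf v^TQ_i\mathbf v/(\Delta q)$. The iteration draws $i$ with probability at least $\mathbf v^TQ_i\mathbf v/(L\Delta)\ge(q/L)p_i$. Writing $\mathbb E$ for expectation over a batch drawn from $p$, we get

$$\pi_t(\mathbf v)\ge(q/L)^b\,\mathbb E\,\pi_{t-1}(\mathbf v').\tag{5}$$

We have $\mathbb E\mathbf y=\bar Q\mathbf v/q$. Since $\|\bar Q\mathbf v\|^2\le\mu q$ and $\|Q_i\mathbf v\|^2\le\mathbf v^TQ_i\mathbf v$,

$$\mathbb E\|\mathbf y\|^2\le\frac{\|\bar Q\mathbf v\|^2}{q^2}+\frac1b\sum_{i:p_i>0}p_i\frac{\|Q_i\mathbf v\|^2}{(\mathbf v^TQ_i\mathbf v)^2}\le\frac{\mu+1/b}{q}=:V.$$

Let $\beta=\omega^{(t-1)/2}$ and $X=(|\mathbf u^T\mathbf v'|-\beta)_+$. By the Cauchy–Schwarz inequality,

$$\sqrt{V\,\mathbb EX^2}\ge\mathbb E\big[\|\mathbf y\|X\big]\ge\mathbb E|\mathbf u^T\mathbf y|-\beta\,\mathbb E\|\mathbf y\|\ge\frac{\mu|\mathbf u^T\mathbf v|}{q}-\beta\sqrt V.$$

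Dividing by $\sqrt V$ and using $q<\omega\mu_b$ gives

$$\mathbb EX^2\ge\frac{\mu_b}{q}\big(|\mathbf u^T\mathbf v|-\omega^{t/2}\big)_+^2.$$

Insert the induction hypothesis into (5) and use $\mathbb EX^{2b}\ge(\mathbb EX^2)^b$. The powers of $q$ cancel, which proves the claim. □

This cancellation is what permits polynomial time. A step that is unlikely to pick the right classes makes correspondingly more progress when it does.

### 3.2 Finding One Atom

For $\tau\in(0,1]$ and integers $b,t\ge1$, define

$$\phi=\frac{b\tau}{b\tau+1}\Big(\frac{\tau}{4r}\Big)^{1/t},\qquad\theta=\phi\tau,\qquad\Gamma(\mathbf v)=\sum_i(\mathbf v^TQ_i\mathbf v-\theta)_+.\tag{6}$$

> **Algorithm 1. Atom Search**
>
> **Input:** matrices $Q_i$, and parameters $\tau,L,b,t,\nu$.
>
> 1. For each eigenvalue $x$ of $S$, let $\Pi$ be the projector onto the eigenvectors of $S$ with eigenvalue at most $x$. Form the family $(\Pi Q_i\Pi)_i$.
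> 2. For each such family, take as starting vectors an orthonormal eigenbasis of the range of each member.
> 3. From each starting vector, make $\lceil\nu(2L/\tau^2)^{bt}(4r/\tau)^b\rceil$ independent runs of $t$ steps of (4) on that family.
>
> **Output:** the visited vector with the largest $\Gamma$, or any unit vector if none was visited.

**Proposition 1.** *Let $D$ satisfy A1 and let $w_{ij}\in[0,1]$. Put*

$$s=\sum_{i,j}w_{ij},\qquad A=\sum_{i,j}w_{ij}\,\mathbf d_j^TQ_i\mathbf d_j.$$

*With probability at least $1-e^{-\nu}$, the output of Algorithm 1 satisfies*

$$m\,\Gamma(\mathbf v)\ge\phi\Big[\big(\sqrt A-\sqrt{KE/L}\big)_+^2-\tau s\Big].\tag{7}$$

*Proof.* We may assume that the right side is positive. Put $\Delta_j=\sum_iw_{ij}$, and discard the atoms with $\Delta_j=0$.

*Step 1: Removing the large eigenvalues.* Let $\Pi_j$ project onto the eigenvectors of $S$ with eigenvalue at most $L\Delta_j$. If $(x_a,\mathbf e_a)$ are the eigenpairs of $S$, then

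$$\sum_j\Delta_j\|(I-\Pi_j)\mathbf d_j\|^2=\sum_a\sum_{j:\Delta_j<x_a/L}\Delta_j(\mathbf e_a^T\mathbf d_j)^2\le\sum_a\frac{x_aK}{L}\le\frac{KE}{L}.$$

Let $\bar Q_j=\Delta_j^{-1}\sum_iw_{ij}\Pi_jQ_i\Pi_j$ and $\mu_j=\|\bar Q_j\|$. The triangle inequality and $\|Q_i\|\le1$ give

$$\sum_j\Delta_j\mu_j\ge\sum_{i,j}w_{ij}\|Q_i^{1/2}\Pi_j\mathbf d_j\|^2\ge\big(\sqrt A-\sqrt{KE/L}\big)_+^2.$$

Hence, for some $j$, the number $m\Delta_j(\mu_j-\tau)$ is at least the bracket in (7). In particular, $\mu_j>\tau$.

*Step 2: Running the iteration.* The family $(\Pi_jQ_i\Pi_j)_i$ is among those tried, and its sum is at most $L\Delta_jI$. Let $\mathbf u$ be a top unit eigenvector of $\bar Q_j$. Some member of the family has quadratic form at least $\tau$ at $\mathbf u$. Its trace is at most $r$, so one of its starting vectors $\mathbf v_0$ satisfies $(\mathbf u^T\mathbf v_0)^2\ge\tau/r$.

Apply Lemma 1 with $\omega=(\tau/4r)^{1/t}$, noting that

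$$\mu_b\ge\mu_j\frac{b\tau}{b\tau+1}\ge\frac{\tau^2}{2}.$$

With probability at least $(\tau^2/2L)^{bt}(\tau/4r)^b$, a run from $\mathbf v_0$ visits a vector $\mathbf v$ with $\mathbf v^T\bar Q_j\mathbf v\ge\phi\mu_j$. Thus some run does so with probability at least $1-e^{-\nu}$. This vector lies in the range of $\Pi_j$, and therefore

$$\Gamma(\mathbf v)\ge\sum_iw_{ij}(\mathbf v^TQ_i\mathbf v-\theta)\ge\phi\Delta_j(\mu_j-\tau).\qquad\square$$

Section 4 uses the following **accurate setting** for $\delta\in(0,1/2]$:

$$L=4K/\delta^2,\qquad b=\lceil2/(\delta\tau)\rceil,\qquad t=\lceil(2/\delta)\ln(4r/\tau)\rceil.$$

It gives $\phi\ge1-\delta$. If $s\le E$, then $A\le E$, and (6) and (7) imply

$$\theta\ge\tau-\delta,\qquad m\,\Gamma(\mathbf v)\ge\tfrac12(A-\tau s-\delta E).\tag{8}$$

For fixed $\tau$ and $\delta$, this setting takes time $\mathsf T$. From now on, $\nu$ is logarithmic in the number of calls, so that all calls succeed with probability at least $0.99$. The proofs assume this event.

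### 3.3 Building the Dictionary

Let the columns of $V_i$ be the vectors currently assigned to class $i$. Define

$$\Psi_i=\min_Y\big\{\|M_i-V_iY\|_F^2+\|Y\|_F^2\big\},\qquad\Psi=\sum_i\Psi_i.$$

The optimal residual is $R_i=(I+V_iV_i^T)^{-1}M_i$. The optimal code is $V_i^TR_i$, and $\Psi_i=\langle M_i,R_i\rangle$. The matrices $R_iR_i^T$ satisfy (3).

**Lemma 2.** *(i) Appending a vector $\mathbf v$ with $\|\mathbf v\|\le1$ to $V_i$ lowers $\Psi_i$ by at least $\frac12\|R_i^T\mathbf v\|^2$.*

*(ii) If $Z$ satisfies (2) and $g=\Psi-\mathcal E(D,Z)\ge0$, then*

$$\sum_{i,j}w_{ij}\|R_i^T\mathbf d_j\|^2\ge\frac{g^2}{4\kappa E}.$$

*Proof.* For (i), append the row $\frac12\mathbf v^TR_i$ to the code. For (ii), use $\sum_i\|R_i\|_F^2\le\Psi$ to get

$$\sum_i\langle R_i,DZ_i\rangle=\Psi-\sum_i\langle R_i,M_i-DZ_i\rangle\ge\Psi-\tfrac12\big(\Psi+\mathcal E(D,Z)\big)=\frac g2.$$

The left side is at most $\sum_{i,j}\|R_i^T\mathbf d_j\|\|\mathbf z_i^j\|$. Now apply the Cauchy–Schwarz inequality and (2). □

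> **Algorithm 2. Rank-Aware Dictionary Learning**
>
> **Input:** the classes, $m,K,\rho,\kappa$, an accuracy $\epsilon\in(0,1)$, and integers $b,t\ge1$.
>
> 1. Set $\tau=\epsilon^2/(32\kappa\rho)$ and $L=16K\kappa/\epsilon^2$. Start with all $V_i$ empty.
> 2. Repeat $\lceil64\kappa m/(\phi\epsilon)\rceil$ times: run Algorithm 1 on $Q_i=R_iR_i^T$, add its output $\mathbf v$ to $\hat D$, and append $\mathbf v$ to every $V_i$ with $\mathbf v^TQ_i\mathbf v>\theta$.
>
> **Output:** $\hat D$, and the codes $\hat Z_i$ with rows $V_i^TR_i$ on the assigned atoms and zero rows elsewhere.

**Theorem 1.** *Algorithm 2 returns $\lceil64\kappa m/(\phi\epsilon)\rceil$ atoms. Class $i$ uses at most*

$$\frac{64\kappa}{\phi\epsilon^2}\cdot\rho\|M_i\|_F^2$$

*of them. Every row of $\hat Z$ has norm at most one, and $\|\hat Z\|_F^2\le E$. For any benchmark satisfying A1 and A2, with probability at least $0.99$,*

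$$\mathcal E(\hat D,\hat Z)\le\mathcal E(D,Z)+\epsilon E.$$

*The running time is $\mathrm{poly}(n,1/\tau)\,(K/\tau^3)^{bt}(4r/\tau)^b$.*

*Proof.* Initially $\Psi_i=\|M_i\|_F^2$, and each assignment lowers it by at least $\phi\tau/2$. This bounds the supports. The coefficient bounds follow from $\|R_i\|\le1$ and $\Psi\le E$.

Suppose that $g=\Psi-\mathcal E(D,Z)>\epsilon E$ at the start of a round. With the weights of (2), Lemma 2(ii) gives $A\ge g^2/(4\kappa E)$. Our parameters then satisfy $\sqrt{KE/L}\le\sqrt A/2$ and $\tau s\le A/8$. Proposition 1 yields $\Gamma(\mathbf v)\ge\phi A/(8m)$. By Lemma 2(i), the next gap obeys

$$g'\le g-\frac{\phi g^2}{64\kappa Em}.$$

If $g'>0$, then $1/g'\ge1/g+\phi/(64\kappa Em)$. Hence the gap falls to $\epsilon E$ within the prescribed number of rounds, and it never increases. The error is at most $\Psi$. The time bound follows from $2L/\tau^2\le K/\tau^3$. □

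**Corollary 1.** *Fix $\kappa$ and $\epsilon$, and assume A1 and A2. The error bound of Theorem 1 can be attained with $O(Bm)$ atoms and supports of size $O(B\rho\|M_i\|_F^2)$ in each of the following cases:*

*i) $B=1$, in time $\mathsf T$, if $\rho$ is fixed;*

*ii) $B=\rho(\rho r)^{1/t}$, in time $\mathrm{poly}(n,\rho)$ for every dictionary, if $t$ is fixed.*

*Proof.* For (i), take $b=\lceil1/\tau\rceil$ and $t=\lceil\log_2(4r/\tau)\rceil$, so that $\phi\ge1/4$. For (ii), take $b=1$ and $K=m$. □

## 4 Three Applications of the Framework

### 4.1 General Non-Convex Surrogates

Let $\mathcal G$ be concave and non-decreasing, normalized by $\mathcal G(0)=0$ and $\mathcal G(1)=1$. A jump at zero is allowed. After shifting and scaling, this covers the $\ell_0$-norm and all surrogates in [1]. Such penalties charge little for long rows, so we first remove those rows.

**Lemma 3.** *Suppose that at most $h$ rows of $Z$ have norm greater than $W$. Then there is a code $Z'$ whose rows have norm at most $W$, and at most the norm of the corresponding row of $Z$, such that $\mathcal E(D,Z')\le\mathcal E(D,Z)+h$.*

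*Proof.* Let $\Pi_i$ project onto the span of the long rows of $Z_i$, and put $Z_i'=Z_i(I-\Pi_i)$. Then

$$M_i-DZ_i'=M_i\Pi_i+(M_i-DZ_i)(I-\Pi_i).$$

The two terms are orthogonal, and $\|M_i\Pi_i\|_F^2\le\operatorname{rank}\Pi_i$. □

**Corollary 2.** *Fix $\rho,W\ge1$ and $\epsilon\in(0,1)$. Let $D$ satisfy A1, and let $\sum_{i,j}\mathcal G(\|\mathbf z_i^j\|)\le\rho E$. Assume that $\mathcal G(W)\ge\rho/\epsilon$ or that $\|Z\|_F^2\le\epsilon W^2E$. In time $\mathsf T$, with probability at least $0.99$, one finds $\lceil256\rho W^2m/\epsilon\rceil$ atoms and a code with*

$$\mathcal E(\hat D,\hat Z)\le\mathcal E(D,Z)+2\epsilon E,\qquad\sum_{i,j}\mathcal G(\|\hat{\mathbf z}_i^j\|)\le\frac{256\rho W^2}{\epsilon^2}\cdot\rho E.$$

*Proof.* Under either assumption, at most $\epsilon E$ rows are longer than $W$. Apply Lemma 3, and let $w_{ij}$ be the new row norms divided by $W$. Concavity gives $x/W\le\mathcal G(x)$ on $[0,W]$, so $Z'$ is $(\rho,\rho W^2)$-bounded. Apply Theorem 1 with $\phi\ge1/4$. Each non-zero output row costs at most $\mathcal G(1)=1$. □

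For an unbounded surrogate, a suitable $W$ always exists, so no assumption on the coefficients is needed. For example, $W=(\rho/\epsilon)^{1/p}$ works for $\ell_p$.

### 4.2 Exact Sparsity for Classes That Span Their Supports

A class with enough samples spans its support, up to noise. In that case the supports need not grow at all.

**Theorem 2.** *Fix $\kappa\ge1$ and $\epsilon\in(0,1)$. Let each $M_i$ have $r_i$ orthonormal columns, and let $D$ satisfy A1. Suppose that class $i$ uses a set $\mathscr S_i$ of $r_i$ atoms whose Gram matrix has its eigenvalues in $[1/\kappa,\kappa]$. Suppose also that $\mathcal E(D,Z)\le\eta E$, where $\eta=(\epsilon/7)^7/(2048\kappa^3)$.*

*In expected time $\mathsf T$, with probability at least $0.99$, one finds $O(\kappa m/\epsilon^2)$ atoms and a code with error at most $\epsilon E$ in which class $i$ uses at most $r_i$ atoms.*

*Proof.* Put $P_i=M_iM_i^T$ and

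$$\zeta=\epsilon/7,\qquad\gamma=\frac{\zeta^5}{64\kappa},\qquad\delta=\frac{\gamma\zeta^2}{32\kappa}=\kappa\eta.$$

We may take $Z$ to be the least-squares code on the given supports, so $\|Z\|_F^2\le\kappa E$. Let $P_i^*$ project onto the span of the atoms in $\mathscr S_i$. Since $P_i$ and $P_i^*$ have equal rank, $\|(I-P_i)P_i^*\|_F=\|(I-P_i^*)M_i\|_F$. Hence

$$\sum_i\sum_{j\in\mathscr S_i}\|(I-P_i)\mathbf d_j\|^2\le\kappa\eta E=\delta E.\tag{9}$$

*Step 1: Collecting atoms close to the classes.* Maintain lists $V_i$, but compute $\Psi_i$ and $R_i$ from the projected lists $P_iV_i$. Then $R_iR_i^T\preceq P_i$. While $\Psi>2\zeta E$, run Algorithm 1 in the accurate setting with

$$Q_i=(1-\gamma)P_i+\gamma R_iR_i^T,\qquad\tau=1-\gamma+2\delta.$$

Append its output $\mathbf v$ to $V_i$ whenever $\mathbf v^TQ_i\mathbf v>\theta$.

Take $w_{ij}$ to be the indicator of $j\in\mathscr S_i$, so $s=E$. Lemma 2(ii) and (9) give $A\ge(1-\gamma+7\delta)E$. By (8), $m\Gamma(\mathbf v)\ge2\delta E$ and $\theta\ge1-\gamma+\delta$. Every assignment therefore satisfies

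$$\|(I-P_i)\mathbf v\|^2\le\gamma,\qquad\gamma\|R_i^T\mathbf v\|^2\ge\delta+(\mathbf v^TQ_i\mathbf v-\theta).$$

By Lemma 2(i), a round lowers $\Psi$ by at least $\delta E/(\gamma m)$. Thus $\lceil32\kappa m/\zeta^2\rceil$ rounds suffice, and we stop there in any case. Likewise, $V_i$ has $N_i\le2\gamma r_i/\delta=64\kappa r_i/\zeta^2$ columns.

*Step 2: Pruning.* Fix a class. We have $\Psi_i=\sum_{u=1}^{r_i}(1+\sigma_u^2)^{-1}$, where $\sigma_u$ are the singular values of $M_i^TV_i$, padded with zeros. If $a$ of them are at least one, then $r_i-a\le2\Psi_i$. If $a=0$, we use no atoms.

Otherwise, let $H$ project onto the corresponding right singular vectors, so that $H\preceq V_i^TV_i$. Put $l=\lceil(1-\zeta)a\rceil$. Draw a set $J$ of $l$ columns with probability $\det H_{JJ}/\binom al$. This is volume sampling, which takes polynomial time [20]. Expanding the inverse in cofactors gives

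$$\mathbb E\operatorname{tr}H_{JJ}^{-1}\le N_i\binom a{l-1}\Big/\binom al=\frac{N_il}{a-l+1}\le\frac{N_i}{\zeta}.$$

Resample until this trace is at most $4N_i/\zeta$. Let $B$ hold the selected columns, and put $Y=(I-P_i)B(B^TB)^{-1/2}$. Since $\|Y\|\le1$,

$$\|Y\|_F^2\le\|Y\|_*\le\|(I-P_i)B\|_F\sqrt{\operatorname{tr}(B^TB)^{-1}}\le\sqrt{4\gamma lN_i/\zeta}\le2\zeta r_i.$$

The least-squares error on $B$ is $r_i-l+\|Y\|_F^2\le2\Psi_i+3\zeta r_i$. Summing over the classes gives at most $7\zeta E=\epsilon E$. □

For these whitened data and $\lambda\le1/2$, the $\ell_{2,0}$ objective (1) is at least $\lambda E$ for a dictionary of any size. The output is therefore within a factor $1+\epsilon/(2\lambda)$ of the global optimum.

### 4.3 The $\ell_{2,1}$ Objective

Let $\mathcal F(D,Z)$ denote the objective (1) with $\mathcal G(x)=x$. It is still non-convex in $(D,Z)$.

**Theorem 3.** *Fix $\lambda\in(0,1/2]$ and $\epsilon\in(0,1)$. For arbitrary data with $\max_i\|M_i\|=1$, any $D$ satisfying A1 and any $Z$, one finds in time $\mathsf T$, with probability at least $0.99$, a solution with $\lceil16m/(\lambda\epsilon)^4\rceil$ atoms such that*

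$$\mathcal F(\hat D,\hat Z)\le\mathcal F(D,Z)+\epsilon E\le(1+2\epsilon/\lambda)\,\mathcal F(D,Z).$$

*Proof.* For any matrices $R_i$, completing the square gives

$$\mathcal F(D,Z)\ge\sum_i\Big(\langle R_i,M_i\rangle-\tfrac12\|R_i\|_F^2\Big)-\sum_{i,j}\|\mathbf z_i^j\|\big(\|R_i^T\mathbf d_j\|-\lambda\big).\tag{10}$$

The choice $R_i=\lambda M_i$ shows that $\mathcal F\ge\lambda E/2$, which proves the second inequality.

For the first, we may assume that $\mathcal F(D,Z)\le E/2$, the value of the zero code. Apply Lemma 3 with $W=1/(\lambda\epsilon)$, and call the new code $Z$ again. This raises $\mathcal F$ by at most $\epsilon E/4$. The weights $w_{ij}=\|\mathbf z_i^j\|/W\le1$ have sum $s\le E/2$.

For each class, maintain a non-negative combination $\Sigma_i=\sum_{\mathbf v}\gamma_{i\mathbf v}\mathbf v\mathbf v^T$ over the chosen unit atoms, initially zero. Put $R_i=(I+\Sigma_i)^{-1}M_i$ and

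$$\Phi_i=\tfrac12\langle M_i,R_i\rangle+\tfrac{\lambda^2}{2}\operatorname{tr}\Sigma_i,\qquad\Phi=\sum_i\Phi_i.$$

The code with rows $\gamma_{i\mathbf v}\mathbf v^TR_i$ has residuals $R_i$. Its objective is at most $\Phi$, because $\lambda x\le(x^2+\lambda^2)/2$.

Before each round, multiply each $\Sigma_i$ by the non-negative scalar that minimizes $\Phi_i$. Then $\langle R_i,\Sigma_iR_i\rangle=\lambda^2\operatorname{tr}\Sigma_i$, so $\Phi_i=\langle R_i,M_i\rangle-\frac12\|R_i\|_F^2$. Let $\delta=\lambda^2\epsilon^2/4$. Run Algorithm 1 in the accurate setting with $Q_i=R_iR_i^T$ and $\tau=\lambda^2+2\delta$. Add $\delta\mathbf v\mathbf v^T$ to every $\Sigma_i$ with $q_i:=\mathbf v^TQ_i\mathbf v>\theta$. By the Sherman–Morrison formula, this lowers $\Phi_i$ by at least

$$\frac\delta2\Big(\frac{q_i}{1+\delta}-\lambda^2\Big)\ge\frac\delta2(q_i-\theta).$$

Suppose that $\Phi-\mathcal F(D,Z)>\epsilon E/2$ after the rescaling. Then (10) and $x-\lambda\le(x^2-\lambda^2)/(2\lambda)$ give $A-\lambda^2s\ge4\delta E$. By (8), $m\Gamma(\mathbf v)\ge\delta E$, so the round lowers $\Phi$ by at least $\delta^2E/(2m)$. Since $\Phi$ starts at $E/2$ and never increases, $\lceil m/\delta^2\rceil$ rounds suffice. □

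## 5 A Nearly Matching Lower Bound

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $2^{cN}$.

**Theorem 4.** *Assume rETH. There is a constant $c_1$ such that, for every constant $C$, no bounded-error algorithm with running time $n^{\log n/(\log\log n)^{c_1}}$ distinguishes the following two cases. The input consists of $m$ and rational matrices $M_i$ with $r_i$ orthonormal columns.*

*i) There is a dictionary with $m$ atoms in which each class is spanned exactly by $r_i$ orthonormal atoms.*

*ii) With $\Lambda=(\log n)^C$, every dictionary with at most $\Lambda m$ atoms and every $(\Lambda,\Lambda)$-bounded code have error at least $0.9E$.*

Case (i) has $\rho=\kappa=1$ and zero error, and Algorithm 2 returns a bounded code. Thus the exponent in Corollary 1(i) is nearly optimal for general dictionaries.

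The difficulty is that every class must be spanned by widely shared atoms, so planting one good atom is not enough. We need a constraint system in which every permitted local view extends to a global solution.

### 5.1 A Constraint System With Known Local Views

We use the following consequence of the sparsification lemma [21], the quasi-linear PCP theorem [22] and degree reduction [23]. Under rETH, there are constants $B,c_0,\delta_0>0$ for which the following task cannot be solved in time $2^{N/(\log N)^{c_0}}$. Given a 3CNF formula with $N$ clauses, in which each variable occurs at most $B$ times, decide whether it is satisfiable or every assignment violates at least $\delta_0N$ clauses.

A *register* holds a bit string. A *test* reads some registers and accepts a listed set of their joint values, called its *views*.

**Lemma 4.** *For large $N$, such a formula yields a system with $H=O(\sqrt N\log^2N)$ registers, each of at most $U=O(\sqrt N\log^2N)$ bits, and $T_0=2^{O(\log^3N)}$ tests, each with exactly $J=2^U$ views. Here $H\ge\sqrt N$, and the construction takes time $\mathrm{poly}(N,T_0,J)$.*

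*i) If the formula is satisfiable, some random assignment to the registers passes all tests and induces the uniform distribution on the views of each test.*

*ii) If every assignment violates at least $\delta_0N$ clauses, every register assignment passes at most a fraction $\vartheta=2^{-\Theta(\log^2N)}$ of the tests.*

*Proof.* *Step 1: Blocks.* Join two clauses if they share a variable. This graph has degree at most $3B$. Place the clauses one by one into blocks. For each clause, choose a block that has fewer than $\lceil\sqrt N\rceil$ clauses, contains no clause within distance two, and has no edge yet to the block of any neighbor already placed. Only $O(\sqrt N)$ blocks are excluded. Thus $h=\Theta(\sqrt N)$ blocks suffice, with $h\ge\sqrt N$, and any two blocks are joined by at most one edge.

*Step 2: Registers and checks.* Work over $\mathbb F_2$, and put $p=3B+1$. Write each variable as a sum of shares, $x_v=\sum_{a=1}^px_{v,a}$. Clause $c$ is satisfied exactly when the product $f_c$ of its three negated literals vanishes. Absorbing constants into the first share and expanding gives

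$$f_c=\sum_{\beta\in[p]^3}f_{c,\beta},$$

where $f_{c,\beta}$ depends only on shares with indices $\beta_1,\beta_2,\beta_3$.

Each block $A$ has registers $X(A,a)$, holding its own copy of share $a$ of each of its variables. It also has registers $Y(A,\beta,e)$ for $e\in\{0,1\}$, holding one bit $y_{c,\beta,e}$ per clause $c\in A$. For an ordered pair of distinct blocks $(A,A')$, there are $p^3+2+p$ checks:

- *Row check $\beta$:* $y_{c,\beta,0}+y_{c,\beta,1}=f_{c,\beta}$ for all $c\in A$.
- *Column check $e$:* $\sum_\beta y_{c,\beta,e}=0$ for all $c\in A$.
- *Consistency check $a$:* $X(A,a)$ and $X(A',a)$ agree on common variables.

A test is a sequence of $q=\lceil\log^2N\rceil$ checks whose $2q$ blocks are distinct. We include all such sequences. The views of a test are the values of the registers it reads that pass its checks and in which all copies of a share agree.

The free bits of a view are one per distinct share read, one per clause in a row check, and $p^3-1$ per clause in a column check. So test $T$ has $2^{u_T}$ views for some integer $u_T$. Let $U=O(q\sqrt N)$ be the largest number of bits read by a test. Add one unconstrained register of each length $0,\dots,U$, and let $T$ also read the one of length $U-u_T$. Every test now has $2^U$ views.

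*Step 3: Completeness.* Share a satisfying assignment uniformly at random. For each clause independently, choose $(y_{c,\beta,0})_\beta$ uniformly with sum zero, and set $y_{c,\beta,1}=y_{c,\beta,0}+f_{c,\beta}$. Fill the unconstrained registers uniformly. All checks pass.

A test reads at most three share registers of each block. It therefore sees at most $3B<p$ shares of each variable, and these shares are independent and uniform. Each clause is involved in at most one row or column check. Given all shares, a row check reveals a uniform pair with the prescribed sum. A column check reveals a uniform vector with sum zero. Hence the view is uniform.

*Step 4: Soundness.* Fix a register assignment. If a block passes all its row and column checks, the sums of its shares satisfy all its clauses. Define each variable globally from the block of one clause containing it. A violated clause then either lies in a block that fails a row or column check, or is an endpoint of an edge between two inconsistent blocks.

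A block accounts for at most $\lceil\sqrt N\rceil$ violated clauses, and a pair of blocks for at most two. Hence $\Omega(h)$ blocks or $\Omega(h^2)$ pairs fail a check. So a constant fraction $\delta_1>0$ of all checks fail. In a random test, each check fails with probability at least $\delta_1-4q/h\ge\delta_1/2$, given the earlier ones. We can take $\vartheta=(1-\delta_1/2)^q$. □

### 5.2 From Tests to Classes

*Proof of Theorem 4.* *Step 1: Construction.* Let $\ell$ be the least power of four with $2U/\sqrt\ell\le\gamma:=\vartheta/(2H)$. For $\sigma\in\{0,1\}^U$ and $x\in\mathbb F_\ell$, define $\boldsymbol\varphi_{\sigma,x}\in\mathbb R^\ell$ by

$$\boldsymbol\varphi_{\sigma,x}(z)=\ell^{-1/2}(-1)^{\operatorname{Tr}\left(xz+\sum_{a=1}^U\sigma_az^{2a+1}\right)},\qquad z\in\mathbb F_\ell,$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For fixed $\sigma$, these vectors form an orthonormal basis. Weil's bound [24, Theorem 5.38] states that $|\sum_z(-1)^{\operatorname{Tr}f(z)}|\le(\deg f-1)\sqrt\ell$ for polynomials $f$ of odd degree. Vectors with different $\sigma$ thus have inner products of modulus at most $\gamma$.

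Pad register values with zeros to length $U$. The data space is $(\mathbb R^\ell)^{\otimes H}$, with one factor per register, so $d=\ell^H$. For each test $T$, each view $(\sigma_g)_{g\in T}$ and each tuple $(x_g)_{g\in T}$, create a class with projector

$$P_i=\Big(\bigotimes_{g\in T}\boldsymbol\varphi_{\sigma_g,x_g}\boldsymbol\varphi_{\sigma_g,x_g}^T\Big)\otimes I.$$

Here $g\in T$ means that $T$ reads register $g$. Using the standard basis on the other factors gives a rational $M_i$. The classes belonging to one view decompose the whole space, so $E=T_0Jd$. Put $m=NJd$. Since $\log\ell=O(\log^2N)$,

$$\sqrt N\le\log n=O(\sqrt N\log^4N).\tag{11}$$

*Step 2: Satisfiable formulas.* Draw $NJ$ independent assignments from Lemma 4(i). The probability that some view of some test is missed is at most $T_0Je^{-N}<1$. Fix assignments that cover all views. For each of them, put the product basis $\{\bigotimes_g\boldsymbol\varphi_{\sigma_g,x_g}\}$ into the dictionary. There are $m$ atoms, and each class is spanned by part of one of these bases. This is case (i).

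*Step 3: Formulas far from satisfiable.* Fix a unit vector $\mathbf v$. Call a class heavy if $\mathbf v^TP_i\mathbf v\ge\vartheta$. We claim that

$$\sum_{i\text{ heavy}}\mathbf v^TP_i\mathbf v\le e\,\vartheta T_0.\tag{12}$$

For register $g$, list the vectors $\boldsymbol\varphi$ belonging to its possible values for which $\mathbf v^T(\boldsymbol\varphi\boldsymbol\varphi^T\otimes I)\mathbf v\ge\vartheta$, where $\boldsymbol\varphi\boldsymbol\varphi^T$ acts on factor $g$. If there are $l$ of them, their Gram matrix has norm at most $1+l\gamma$. Hence $l\vartheta\le1+l\gamma$, which gives $l\le2/\vartheta$. Their projectors therefore sum to at most $(1+1/H)I$.

Divide these projectors by $1+1/H$, and add one positive semidefinite remainder so that the family sums to $I$. Select one matrix $F_g$ from each family, with joint probability $\mathbf v^T(\bigotimes_gF_g)\mathbf v$. Give register $g$ the value $\sigma$ of its selected vector, or an arbitrary value if the remainder was selected.

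All factors of a heavy class are listed. They are all selected with probability at least $(1+1/H)^{-H}\mathbf v^TP_i\mathbf v\ge\mathbf v^TP_i\mathbf v/e$. For a fixed test, these events are disjoint, and each implies that the test passes. Lemma 4(ii) now gives (12).

Consider $\Lambda m$ atoms and a $(\Lambda,\Lambda)$-bounded code with weights $w_{ij}$. Applying (12) to each normalized non-zero atom gives

$$\sum_{i,j}w_{ij}\mathbf d_j^TP_i\mathbf d_j\le\vartheta\Lambda E+e\vartheta T_0\Lambda m\le4N\vartheta\Lambda E.$$

By the Cauchy–Schwarz inequality, $\sum_i\langle M_i,DZ_i\rangle\le2\Lambda\sqrt{N\vartheta}\,E$. This is $o(E)$, since $\Lambda=N^{O(1)}$. Consequently,

$$\mathcal E(D,Z)\ge E-2\sum_i\langle M_i,DZ_i\rangle\ge0.9E$$

for large $N$. This is case (ii).

*Step 4: Running time.* The reduction takes time $\mathrm{poly}(n)$. By (11), the supposed algorithm would solve the gap problem in time $2^{O(N(\log N)^{8-c_1})}$. This contradicts rETH when $c_1>c_0+8$. □

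For unbounded surrogates, the lower bound applies to (1) with no restriction on the code.

**Corollary 3.** *Assume rETH, and let $\mathcal G$ be an unbounded surrogate as in Section 4.1. For every constant $C\ge1$, there is a fixed $\lambda>0$ such that no algorithm with the running time of Theorem 4 always finds a solution with $Cm$ atoms whose objective (1) is at most $C$ times the optimum with $m$ atoms.*

*Proof.* Take $\lambda=1/(4C)$. In case (i), the optimum is at most $\lambda E$, so the algorithm attains $E/4$. Any solution with objective at most $E/4$ has error at most $E/2$ and penalty at most $CE$. Choose $W$ with $\mathcal G(W)\ge4C$. The proof of Corollary 2 then gives a $(C,CW^2)$-bounded code with error at most $3E/4$. For large $n$, no such code exists in case (ii). □

## 6 Conclusion

Sharing supports within classes replaces the sparsity $k$ in worst-case dictionary learning guarantees by the ratio $k/r$ of sparsity to stable rank. When this ratio, the coefficient bound and the additive accuracy are fixed, a constant-factor enlargement of the dictionary and the supports suffices on arbitrary data. It can be found in polynomial time against dictionaries of bounded spectral norm. Against all dictionaries, quasi-polynomial time is sufficient and, under rETH, necessary.

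The guarantees concern representation error rather than identification of the original atoms. The exponents grow with the accuracy, and no claim of practical speed is made. We have not obtained relative error bounds at high signal-to-noise ratio, nor a $(1+\epsilon)$-approximation of (1) for strictly concave surrogates. Both remain open.

## References

[1] X. Zhang, J. Zheng, D. Wang, G. Tang, Z. Zhou, and Z. Lin, "Structured sparsity optimization with non-convex surrogates of $\ell_{2,0}$-norm: A unified algorithmic framework," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023, doi:10.1109/TPAMI.2022.3213716.

[2] S. Bengio, F. Pereira, Y. Singer, and D. Strelow, "Group sparse coding," in *Proc. NIPS*, 2009.

[3] H. Wang, F. Nie, W. Cai, and H. Huang, "Semi-supervised robust dictionary learning via efficient $\ell_{2,0+}$ norms minimization," in *Proc. ICCV*, 2013.

[4] D. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

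[5] S. Arora, R. Ge, and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," in *Proc. COLT*, 2014.

[6] B. Barak, J. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," in *Proc. STOC*, 2015.

[7] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016.

[8] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere I: Overview and the geometric picture," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[9] A. Bhaskara and W. M. Tai, "Approximate guarantees for dictionary learning," in *Proc. COLT*, 2019.

[10] M. Davies and Y. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[11] H. He and D. Kressner, "Randomized joint diagonalization of symmetric matrices," arXiv:2212.07248.

[12] J. Tropp, A. Gilbert, and M. Strauss, "Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit," *Signal Process.*, vol. 86, 2006.

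[13] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, vol. 20, 2010.

[14] E. Oja, "A simplified neuron model as a principal component analyzer," *J. Math. Biol.*, vol. 15, 1982.

[15] F. Brandão and A. Harrow, "Estimating operator norms using covering nets," arXiv:1509.05065.

[16] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *Proc. CCC*, 2014.

[17] U. Feige and J. Kilian, "Zero knowledge and the chromatic number," *J. Comput. Syst. Sci.*, vol. 57, 1998.

[18] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor, "The power of unentanglement," *Theory Comput.*, vol. 5, 2009.

[19] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the $k$-support norm," in *Proc. NIPS*, 2012.

[20] A. Deshpande and L. Rademacher, "Efficient volume sampling for row/column subset selection," in *Proc. FOCS*, 2010.

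[21] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?," *J. Comput. Syst. Sci.*, vol. 63, 2001.

[22] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[23] C. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[24] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. Cambridge Univ. Press, 1997.
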